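# Small Batches Answer Precise Queries: Provable Meta-Learning for Statistical Query Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning pools many tasks, each of which supplies a batch of examples too small to learn from. Existing efficient methods for mixtures of tasks are mostly tied to linear regression. They need distributional assumptions, and their batches grow with the required accuracy.

We give a general reduction without these restrictions. From batches of size $2\ell$ drawn from an arbitrary mixture of $k$ tasks, it runs any statistical query algorithm of tolerance $\tau$ with overhead $(\ell k/\tau)^{O(\ell k^{1/\ell})}$. It returns a list that contains a valid output for almost every task. The batch size depends on neither the tolerance nor the dimension, and $O(\log k)$ examples per task give quasi-polynomial overhead. We prove that the exponent is optimal up to constants, both for every fixed batch size and for logarithmic batch size. For algorithms with few rounds of adaptivity, the reduction extends to infinite families of tasks with small covering number.

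As examples, we obtain quasi-polynomial algorithms for distribution-free mixtures of halfspaces, and for margin halfspaces with a shared low-dimensional representation under an arbitrary common marginal.

## 1 Introduction

In recommendation, federated learning and crowdsourcing, data come from many sources that each contribute a few examples. Meta-learning compensates by sharing information across sources [Bax00]. In a standard model [KSS+20], every source follows one of $k$ unknown tasks. The learner sees which examples share a source, but not which sources share a task.

Statistically, very small batches are enough [YHC13, ABB+24]. Much less is known about computation. Kong et al. [KSS+20] treated linear regression with isotropic Gaussian inputs and left the removal of that assumption open. Later work weakened it, still for linear regression, with batches that grow as the required accuracy gets finer. This leaves a basic question:

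> *If one task can be learned efficiently, how many examples per source are needed to learn many tasks efficiently? What is the price of having fewer?*

To see the difficulty, suppose that $k$ groups of users label points of $\mathbb R^d$, each group by its own halfspace, and that every user labels four points. A single group could be learned by estimating a sequence of averages, each to precision $1/\mathrm{poly}(d)$. Four examples say almost nothing about such an average, so we cannot use it to sort users into groups. Moreover, the averages that matter depend on the group and on the earlier estimates.

Our approach never assigns a batch to a task. The examples in a batch are independent given the task, so products of statistics over different examples reveal the low moments of the task's averages. Because there are few tasks, the resulting moment matrices have low rank. We use this twice. At degree two, it lets us build a short list of features whose averages *linearly* predict every other average we need. At degree $2\ell$, it shows that $O(\ell k^{1/\ell})$ random linear measurements of a task determine all of its feature averages. We then enumerate the values of those measurements.

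**Contributions.** We work with statistical query (SQ) algorithms [Kea98], which access data only through approximate averages. They include gradient methods, moment methods and distribution-free learners for halfspaces.

- We run any adaptive SQ algorithm on the components of any mixture of $k$ tasks, using batches of size $2\ell$ (Theorem 3.3). The tasks need no separation, linear independence or moment bounds. The algorithm need not tolerate outliers.
- We go beyond finite mixtures. The tasks may form $k$ clusters of inverse-polynomial diameter (Theorem 4.1). For algorithms with few rounds, they may form any family of small covering number (Theorem 4.2).
- We learn distribution-free mixtures of halfspaces in quasi-polynomial time from $O(\log k)$ examples per task (Corollary 5.1). We know of no earlier algorithm for dimension-independent batches that is subexponential in both $d$ and $k$.
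- We prove matching lower bounds (Theorem 6.1). For $\tau\le(4k)^{-4}$ and constant failure probability, the optimal overhead of a general reduction is as follows.

| Batch size | Overhead |
|---|---|
| $2$ or $3$ | $(1/\tau)^{\Theta(k)}$ |
| $2\ell$ or $2\ell+1$, with $\ell$ fixed | $(1/\tau)^{\Theta(k^{1/\ell})}$ |
| from $2\lceil\log_2k\rceil$ up to $\tau^{-1/4}$ | $(1/\tau)^{\Theta(\log k)}$ |

### 1.1 Related work

**Learning from heterogeneous batches.** For separated linear regressions with isotropic Gaussian inputs, [KSS+20] need some batches of size $\tilde\Omega(\sqrt k)$. The follow-up [KSKO20] reduces this to $O(\log k)$, in time $\mathrm{poly}(d,k^{\log^2k})$. Both sizes grow with the inverse separation. Jain et al. [JSK+23] allow hypercontractive, well-conditioned inputs without separation. For balanced mixtures and accuracy $\epsilon$, they need some batches of size $\tilde\Omega(\sqrt k/\epsilon^2)$. List-decodable regression from batches [DJKS23, DKK+25] also ties accuracy to batch size. Where these algorithms apply, they are faster than ours. Our gain is in generality and in batch size.

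**Single examples.** Mixtures of halfspaces have been studied under Gaussian marginals, with algorithms in [CDV22] and SQ lower bounds in [DKS23]. Polynomial-time algorithms were recently given for Gaussian location mixtures [TH26] and mixtures of linear regressions [MLR26]. These results concern specific parametric models.

**Statistical guarantees.** Identifying an arbitrary $k$-mixture requires batches of size $2k-1$ [RSS14, VS19]. We work far below this threshold, which is why we output a list. Aliakbarpour et al. [ABB+24] show that $q+2$ examples per task suffice for halfspaces with a shared $q$-dimensional representation. Their result is a sample complexity bound and does not come with an efficient algorithm.

**Techniques.** The closest technical work is that of Diakonikolas and Kane [DK20]. They cover $k$ hidden parameter vectors by finding degree-$\ell$ polynomials that vanish on them, with exponent $O(\ell^2k^{1/\ell})$. Lemma 3.1 rests on the same dimension count. Its decoder is different, saves a factor $\ell$, and tolerates thick clusters. It uses a local version of the Christoffel function test [LP19] and the self-correction of linear functions [BLR93].

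Our linear probes use a principle of Lee et al. [LLSZ21]. For views that are independent given a $k$-valued latent variable, features whose conditional means have rank $k$ linearly represent every function of that variable. We cannot assume this rank condition, so we build the features as we go. The determinant potential [APS11] and the restart rule [YHA+22] that we use for this are standard in linear bandits and planning.

### 1.2 Overview of results

Section 2 defines the model. Section 3 presents the two ingredients and the result for finite mixtures. Section 4 treats clustered and infinite families, and Section 5 applies the results to halfspaces. Section 6 gives the lower bounds. The longer proofs are in the appendix.

## 2 Preliminary

### 2.1 Notation

For a distribution $D$ on a space $\mathcal X$, we write $Df=\mathbb E_{X\sim D}f(X)$, coordinatewise if $f$ is vector-valued. We put $\|D-D'\|=\sup_{|f|\le1}|Df-D'f|$, which is twice the total variation distance. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm, and for matrices it is the operator norm. The conjugate transpose is $A^*$.

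Throughout, $k\ge2$, the parameters $\tau,\epsilon,\eta,\alpha$ lie in $(0,1)$, and $C$ is a sufficiently large universal constant that may change between statements. Running times count real arithmetic operations and Gaussian draws at unit cost.

### 2.2 Setup and methodology

A *task* is a distribution $D$ on $\mathcal X$, and $\Pi$ is an unknown distribution over tasks. A *batch of size $m$* is obtained by drawing $D\sim\Pi$ and then $X_1,\dots,X_m$ independently from $D$. Different batches are independent.

**Definition 2.1.** $\Pi$ is *$(k,\zeta)$-clustered* if its support can be partitioned into at most $k$ measurable *cells*, with $\|D-D'\|\le\zeta$ inside each cell. The case $\zeta=0$ is a mixture of $k$ tasks.

**SQ algorithms.** An SQ algorithm $\mathcal A$ adaptively asks at most $T$ queries $f:\mathcal X\to[-1,1]$. An oracle is *valid* for $D$ if each answer is within the tolerance $\tau$ of $Df$. The oracle may depend on the queries so far, but it does not see the coins of $\mathcal A$.

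Each task has a set $\mathrm{Good}(D)$ of acceptable outputs, such as the classifiers with small error. We say that $\mathcal A$ *solves* $D$ if, against every valid oracle, its output is in $\mathrm{Good}(D)$ with probability at least $2/3$. Let $t_{\mathcal A}\ge T$ bound its running time on any answers, and also the time to evaluate a query.

Learning has two steps.

*Step 1 (meta-training).* Use the batches to compute a list $\mathcal L$ of outputs.

*Step 2 (new task).* Given a fresh $D\sim\Pi$, use a few examples from $D$ to select an element of $\mathcal L$.

We measure Step 1 by two quantities.

**Miss probability.** This is the probability that $\mathcal A$ solves $D$ and yet $\mathcal L\cap\mathrm{Good}(D)=\emptyset$. It is taken over Step 1 and an independent $D\sim\Pi$. If it is at most $\epsilon$, then a solvable component of weight $w$ is missed with probability at most $\epsilon/w$.

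**List size.** For prediction problems, Step 2 needs a number of examples proportional to $\log|\mathcal L|$ (Fact A.3).

## 3 Guaranteed recovery with finitely many tasks

Guessing each answer separately would give a list of size $(1/\tau)^T$. We avoid this as follows.

1. For a fixed set of features, compute a short list of candidates for a task's feature averages.
2. Answer every query of $\mathcal A$ by a linear function of the candidate.
3. If some query has no accurate linear predictor, add it to the features and start again.

We state the two lemmas for clustered $\Pi$, since Section 4 needs them in that form. For finite mixtures, take $\zeta=0$ and $j=1$.

### 3.1 A fixed set of features

For integers $1\le j\le\ell$, define
$$n=\left\lceil \ell\,(100k)^{1/(\ell-j+1)}\right\rceil. \tag{1}$$

**Lemma 3.1 (Decoding).** Let $\phi:\mathcal X\to[-1,1]^r$, and let $\Pi$ be $(k,\zeta)$-clustered with
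$$\zeta^j\le\alpha\left(\frac{\eta}{nr}\right)^{C\ell}.$$
There is an algorithm that evaluates $\phi$ on $\alpha^{-2}(nr/\eta)^{O(\ell)}\log(2/\epsilon)$ batches of size $2\ell$ and outputs $(nr/\eta)^{O(n)}\log(2/\epsilon)$ vectors, in time polynomial in these two numbers. For every fixed $D$ in a cell of mass at least $\alpha$, with probability at least $1-\epsilon$, some output $\hat v$ satisfies $\|\hat v-D\phi\|_\infty\le\eta$.

*Proof sketch.* Project the feature averages to $\mathbb C^{n+1}$ at random, move the target to the origin, and guess its first $n$ coordinates. The remaining uncertainty lies along the last axis.

The space of degree-$\ell$ forms has dimension much larger than $k$. Hence some form vanishes on all projected tasks but is large on this random axis. Moments of order $2\ell$ detect that the form vanishes on the tasks, and this excludes every wrong value of the last coordinate. So one guess of $n$ numbers lets us evaluate further random linear measurements of $D\phi$. For thick cells, we use forms that vanish to order $j$. The full proof is in Appendix B. ∎

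### 3.2 Adaptive queries

Given features $\phi$ and a query $f$, let $\Sigma$ be the second moment matrix of $(D\phi,Df)\in\mathbb R^{r+1}$ under $\Pi$. Two examples per batch suffice to estimate it, because conditional independence gives
$$\mathbb E[g(X_1)g'(X_2)]=\mathbb E_{D\sim\Pi}[(Dg)(Dg')]. \tag{2}$$

Fix $\lambda\in(0,1)$ and write $b=(-\beta,1)$. The ridge loss of the probe $\beta\in\mathbb R^r$ is
$$F(\beta)=b^\top(\Sigma+\lambda I)b=\mathbb E_D(Df-\beta^\top D\phi)^2+\lambda(1+\|\beta\|^2).$$
Let $\hat F$ be the same expression with a symmetric estimate $\hat\Sigma$, and let $\hat\beta$ minimize $\hat F$. The query *passes* if $\hat F(\hat\beta)\le3\lambda$, and *fails* otherwise. The estimate is *accurate* if $\|\hat\Sigma-\Sigma\|\le\lambda/2$.

**Lemma 3.2 (Linear probes).** Let $\Pi$ be $(k,\zeta)$-clustered with $\zeta^2\le\lambda/8$, and suppose that all estimates are accurate.

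1. If $f$ passes, $D$ lies in a cell of mass at least $\alpha$, and $\|\hat v-D\phi\|_\infty\le\eta$, then
$$|\hat\beta^\top\hat v-Df|\le\sqrt{6\lambda/\alpha}+(\zeta+\eta)(1+\sqrt{5r}).$$
2. If $\phi$ is built from the empty list by appending one failing query at a time, then its length never exceeds some $r_0=O(k\log(k/\lambda))$.

*Proof.* Accuracy gives $|\hat F-F|\le\lambda\|b\|^2/2\le F/2$.

If $f$ passes, then $F(\hat\beta)\le6\lambda$. So $\|\hat\beta\|_1\le\sqrt{5r}$, and the residual $Df-\hat\beta^\top D\phi$ has mean square at most $6\lambda$. In a cell of mass at least $\alpha$, some task therefore has absolute residual at most $\sqrt{6\lambda/\alpha}$. The residual varies by at most $\zeta(1+\sqrt{5r})$ over the cell. Replacing $D\phi$ by $\hat v$ adds at most $\eta\sqrt{5r}$. This proves the first claim.

If $f$ fails, then $\min F>2\lambda$. Let $\Sigma_r=\mathbb E(D\phi)(D\phi)^\top$. The number $\min F$ is the Schur complement of $\Sigma_r+\lambda I$ in $\Sigma+\lambda I$. Hence each addition at least doubles $\det(I+\Sigma_r/\lambda)$.

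Write $D\phi=c+u$, where $c$ depends only on the cell and $\|u\|_\infty\le\zeta$. Then $\Sigma_r\preceq2\mathbb Ecc^\top+2\mathbb Euu^\top$, and the first term has rank at most $k$. For positive semidefinite $X,Y$ we have $\det(I+X+Y)\le\det(I+X)e^{\operatorname{tr}Y}$. Therefore
$$2^r\le\det(I+\Sigma_r/\lambda)\le(1+2r/\lambda)^k e^{r/4},$$
which forces $r=O(k\log(k/\lambda))$. ∎

The lemma needs no lower bound on any singular value. The features only have to predict the queries that are actually asked.

**Theorem 3.3 (Finite mixtures).** Let $\Pi$ be any mixture of $k$ tasks, and let $\mathcal A$ be any SQ algorithm with $T$ queries and tolerance $\tau$. Let $\ell\ge1$ and $B=\ell k/(\tau\epsilon)$. From $T\log(2T)\,B^{O(\ell)}$ batches of size $2\ell$, one can compute a list with miss probability at most $\epsilon$ and size
$$B^{O(\ell k^{1/\ell})},$$
in time $B^{O(\ell k^{1/\ell})}\,\mathrm{poly}(t_{\mathcal A})$.

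This is the case $\zeta=0$, $j=1$ of Theorem 4.1. For fixed $\ell$, the number of batches is polynomial. For $\ell=\lceil\log_2k\rceil$, the whole overhead is $(k/\tau\epsilon)^{O(\log k)}$.

## 4 Beyond finite mixtures

Sources in the same group are rarely identical. Treating their differences as noise in moments of order $\log k$ would require quasi-polynomially small cells. The parameter $j$ removes this requirement.

**Theorem 4.1 (Clustered tasks).** Let $1\le j\le\ell$, let $n$ be given by (1), and let $B=\ell k/(\tau\epsilon)$. Suppose that $\Pi$ is $(k,\zeta)$-clustered with $\zeta\le B^{-C\ell/j}$, and that $\mathcal A$ has $T$ queries and tolerance $\tau$. From $T\log(2T)\,B^{O(\ell)}$ batches of size $2\ell$, one can compute a list of size $B^{O(n)}$ with miss probability at most $\epsilon$, in time $B^{O(n)}\,\mathrm{poly}(t_{\mathcal A})$.

With $j=\lceil\log_2k\rceil$ and $\ell=2j$, we have $n=O(\log k)$. Cells of diameter $(\tau\epsilon/k)^{O(1)}$ are then allowed.

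This does not yet cover a continuous family, whose covering number $k$ grows polynomially in $1/\zeta$. For that, the allowed diameter must be nearly independent of $k$. We obtain such a bound when $\mathcal A$ has *$R$ rounds*, meaning that it submits its queries in $R$ groups and receives answers only after each group.

**Theorem 4.2 (Families with small covering number).** Let $\mathcal A$ have $T$ queries, tolerance $\tau$ and $R$ rounds. Put $\ell=2\lceil\log_2(2k/\epsilon)\rceil$, and suppose that $\Pi$ is $(k,\zeta)$-clustered with
$$\zeta\le\left(\frac{\tau}{T\ell}\right)^C.$$
From batches of size $2\ell$, one can compute a list with miss probability at most $\epsilon$. The list size and the number of batches are $(T\ell/\tau)^{O(R\ell)}$, and the time is $(T\ell/\tau)^{O(R\ell)}\,\mathrm{poly}(t_{\mathcal A})$.

The algorithm is given only the bound $k$. The family itself is unknown and need not be linear or smooth. Both theorems are proved in Appendix C.

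## 5 Example: Halfspaces

Here a task is a distribution over labeled examples $(x,y)\in\mathbb R^d\times\{\pm1\}$. We first let every task have its own marginal and its own halfspace.

**Corollary 5.1 (Distribution-free mixtures).** Let $\Pi$ be a mixture of $k$ tasks. Suppose that each has an arbitrary marginal on points with $b$-bit coordinates and is labeled by a halfspace. For $1\le\ell\le\lceil\log_2k\rceil$, meta-training on $(dbk/\epsilon)^{O(\ell)}$ batches of size $2\ell$ takes time $(dbk/\epsilon)^{O(\ell k^{1/\ell})}$. Afterwards, with probability at least $1-\epsilon$, a new task is learned to error $\epsilon$ from
$$O\!\left(\frac{\ell k^{1/\ell}\log(dbk/\epsilon)}{\epsilon}\right)$$
examples, within the same time bound.

*Proof.* Apply Theorem 3.3 to the SQ learner of Fact A.4 and select with Fact A.3, using $\epsilon/4$ in place of $\epsilon$ throughout. ∎

With four examples per source, a new task therefore needs $\tilde O(\sqrt k/\epsilon)$ labels. With $O(\log k)$ examples per source, the running time is $(dbk/\epsilon)^{O(\log k)}$.

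The next result allows infinitely many tasks. It covers halfspaces whose normal vectors lie in an unknown $q$-dimensional subspace.

**Corollary 5.2 (Shared representations).** Suppose that all tasks share an arbitrary unknown marginal $\mu$ on the unit ball. Suppose that each task has a unit vector $w$ with $y\langle w,x\rangle\ge\gamma$ almost surely, and that the labeling functions belong to an unknown class of VC dimension at most $q$, where $1\le q\le d$. Put $\Lambda=\log(2d/(\gamma\epsilon))$.

Then meta-training on batches of size $O(q\Lambda)$ takes time and samples $\exp(O(q\Lambda^2))$. Afterwards, with probability at least $1-\epsilon$, a new task is learned to error $\epsilon$ from $O(q\Lambda^2/\epsilon)$ examples.

The proof is in Appendix C.3. For polylogarithmic $q$ and inverse-polynomial margin, the batches have polylogarithmic size and the time is quasi-polynomial.

**Remark 5.1.** Convex Lipschitz losses over a Euclidean ball can be minimized by SQ algorithms with polynomially many queries and inverse-polynomial tolerance [FGV17]. Theorem 3.3 therefore also applies to mixtures of linear or logistic regressions with bounded data and bounded weights, under arbitrary marginals.

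## 6 Lower bounds: batch size, sample size, list size

The following bounds are information-theoretic. They apply to running time because a procedure must read its batches and write its list.

**Theorem 6.1.** Let $\tau\le(4k)^{-4}$. In each case below there is a one-round SQ algorithm, with tolerance $\tau$ and at most $2k$ queries, with the stated property. Consider any procedure that uses $N$ batches of size $m\le\tau^{-1/4}$, outputs at most $L$ answers, and has miss probability at most $1/2$ on every mixture of $k$ tasks.

1. Let $k>(8\ell)^\ell$. If $m\le2\ell+1$, or if $N\le\frac14\tau^{-(\ell+1)/2}$, then $L\ge\frac14\tau^{-k^{1/\ell}/32}$.
2. Let $k\ge16$. Then $N+L\ge\frac12\tau^{-\lfloor\log_8(k/2)\rfloor/4}$.

Together with Theorem 3.3, this proves the table in Section 1. In particular, no general reduction has polynomial overhead, even with batches of size $\tau^{-1/4}$. Part 1 also shows that larger batches cannot lower the exponent $k^{1/\ell}$ unless the number of batches is $\tau^{-\Omega(\ell)}$.

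For halfspaces, the dependence on $k^{1/\ell}$ is necessary already at constant error.

**Proposition 6.2.** Fix $\ell$, let $k$ be sufficiently large, and let $d\ge k^{1/\ell}$. Consider a learner that sees any number of batches of size at most $2\ell+1$. If its expected error on a new task is below $1/4$ for every mixture of $k$ halfspaces, then it needs $\Omega(k^{1/\ell})$ examples from that task.

Both proofs are in Appendix D.

## 7 Conclusion

For SQ algorithms, the precision with which tasks can be list-learned is not limited by the size of their batches. Batch size instead controls the running time, and we determined this dependence for constant and logarithmic batches.

Three questions remain. For growing $\ell=o(\log k)$, our upper and lower exponents do not match. We do not know whether the dependence on the number of rounds in Theorem 4.2 is necessary. Finally, Theorem 6.1 concerns general reductions, so a polynomial-time algorithm for halfspaces with logarithmic batches is still possible.

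## A Some Useful Facts

**Fact A.1.** The space $\mathrm{Sym}^\ell(\mathbb C^{n+1})$ of symmetric tensors has dimension $\binom{n+\ell}{\ell}$. It is irreducible under the action of $U^{\otimes\ell}$ for unitary $U$. By Schur's lemma, an operator on it that commutes with this action is a multiple of the identity.

**Fact A.2.** Let $\xi$ be a circular complex Gaussian with $\mathbb E|\xi|^2=\sigma^2$. The total variation distance between $\xi$ and $\xi+\sigma/10$ is at most $1/(10\sqrt\pi)<0.06$.

**Fact A.3.** Suppose that one of $L$ classifiers has error at most $\epsilon$. By multiplicative Chernoff bounds, the empirical error minimizer on $O(\log(2L/\epsilon)/\epsilon)$ fresh examples has error at most $4\epsilon$, with probability at least $1-\epsilon$.

**Fact A.4** ([BFKV98]). Halfspaces over points of $\mathbb R^d$ with $b$-bit coordinates can be learned to error $\epsilon$, under every marginal, by an SQ algorithm whose time, number of queries and inverse tolerance are $\mathrm{poly}(d,b,1/\epsilon)$.

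**Fact A.5** ([Hau95]). Under any marginal, a class of VC dimension $q$ has a cover of radius $\delta$, in disagreement probability, of size at most $e(q+1)(2e/\delta)^q$.

**Fact A.6** ([ABI86]). If $s+1$ is a power of two and $s\ge2\ell+1$, then some multiset of $2(s+1)^\ell$ vectors in $\{\pm1\}^s$ is uniform on every set of $2\ell+1$ coordinates.

## B Omitted Proof for Decoding

We prove Lemma 3.1. Set
$$\sigma=\frac1{200nr},\qquad h=\frac{\eta\sigma}{40\ell},\qquad \kappa=\frac h{200n},\qquad \delta=\frac{\alpha}{100}\left(\frac h2\right)^{2\ell}.$$
Since $n\ge\max(\ell,2)$, the hypothesis of the lemma gives $\zeta^{2j}\le\delta$ and $\zeta\le\kappa$ when $C$ is large.

Let $\Gamma$ consist of the points of $\kappa(\mathbb Z+\mathrm i\mathbb Z)$ of modulus at most $2$. For $x\in\mathbb C^{n+1}$, put $\Phi(x)=(1,x)^{\otimes\ell}$. For $u\in\mathbb C^{n+1}$, define a linear map on $\mathbb C^{n+2}$ by $S_u(x_0,x)=(x_0,(x-x_0u)/h)$. Then
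$$S_u^{\otimes\ell}\Phi(x)=\Phi\!\left(\frac{x-u}h\right),\qquad\|\Phi(z)-\Phi(0)\|^2=(1+\|z\|^2)^\ell-1. \tag{3}$$

### B.1 Evaluating one more measurement

The subroutine $\mathrm{Extend}(G,\xi)$ takes $G\in\mathbb C^{n\times r}$ and $\xi\in\mathbb C^r$. It returns a table $t:\Gamma^n\to\mathbb C$.

1. Form $H$ by appending the row $\xi^\top$ to $G$. If $\sum_{a,b}|H_{ab}|>1$, return the zero table.
2. Draw $\lceil100\cdot4^\ell/\delta^2\rceil$ fresh batches. For each batch, put $z_i=(1,H\phi(X_i))$ and form
$$Y=(z_1\otimes\cdots\otimes z_\ell)(z_{\ell+1}\otimes\cdots\otimes z_{2\ell})^*.$$
Let $\hat M$ be the Hermitian part of the average of these matrices, and let $K=\hat M+2\delta I$. If $K$ is not positive definite, return the zero table.
3. *Accept* a point $u\in\Gamma^{n+1}$ if
$$\min_y\left\{\alpha\,y^*K^{-1}y+2500\,\|S_u^{\otimes\ell}y-\Phi(0)\|^2\right\}\le2. \tag{4}$$
This is a least-squares problem in $(n+2)^\ell$ variables.
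4. For each $a\in\Gamma^n$, let $t(a)$ be the first value such that $(a,t(a))$ is accepted, or $0$ if there is none.

Fix a task $D_\circ$ in a cell of mass at least $\alpha$, and put $v_\circ=D_\circ\phi$. Let $a_\circ\in\Gamma^n$ be a nearest grid point to $Gv_\circ$. It does not depend on $\xi$.

**Claim B.1.** Let the entries of $G$ and $\xi$ be independent circular complex Gaussians of variance $\sigma^2$. With probability at least $0.96$ over $G$, $\xi$ and the batches,
$$|t(a_\circ)-\xi^\top v_\circ|\le2\ell h.$$

*Proof.* Write $x(D)=H\,D\phi$ and $x_\circ=x(D_\circ)$. We define three events and show that together they imply the conclusion.

**The projection is bounded.** The expectation of $\sum|H_{ab}|$ is at most $(n+1)r\sigma\le0.01$. So the sum is at most $1$, except with probability $0.01$. On this event, $\|Hv\|\le\|v\|_\infty$ for all $v$. Thus $\|x(D)\|\le1$, and the image of each cell has diameter at most $\zeta$.

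**The moments are accurate.** Fix such an $H$. Given $D$, the vectors $z_i$ are independent with mean $(1,x(D))$. Hence
$$\mathbb EY=M:=\mathbb E_{D\sim\Pi}\,\Phi(x(D))\Phi(x(D))^*.$$
The Frobenius norm of $Y$ is at most $2^\ell$. By Chebyshev's inequality, $\|\hat M-M\|\le\delta$ except with probability $0.01$. On this event,
$$M+\delta I\preceq K\preceq M+3\delta I. \tag{5}$$

**A separating form exists.** Fix a representative $D_i$ of each cell, and put $c_i=x(D_i)-x_\circ$. Let $W\subseteq\mathrm{Sym}^\ell(\mathbb C^{n+1})$ be spanned by the symmetrizations of
$$c_i^{\otimes(\ell-j+1)}\otimes Z,\qquad i\le k,\quad Z\in(\mathbb C^{n+1})^{\otimes(j-1)}.$$
Such a symmetrization depends only on the symmetric part of $Z$. So $\dim W\le k\binom{n+j-1}{j-1}$.

Replacing $H$ by $UH$, for a unitary $U$, preserves its unconditional law and replaces $W$ by $U^{\otimes\ell}W$. By Fact A.1, the expectation of the orthogonal projector $P_W$ is a multiple of the identity on symmetric tensors. Let $\mathbf e$ be the last basis vector of $\mathbb C^{n+1}$. Taking traces and using (1),
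$$\mathbb E\|P_W\mathbf e^{\otimes\ell}\|^2\le\frac{k\binom{n+j-1}{j-1}}{\binom{n+\ell}{\ell}}=k\prod_{i=j}^{\ell}\left(1+\frac ni\right)^{-1}\le\frac1{100}.$$
Except with probability $0.02$, we therefore have $\|P_W\mathbf e^{\otimes\ell}\|^2\le3/4$.

On this event, let $Q$ be the unit vector in the direction of $(I-P_W)\mathbf e^{\otimes\ell}$, and put $q(z)=Q^*z^{\otimes\ell}$. Then $Q$ is symmetric, $Q\perp W$, and $q(\mathbf e)\ge1/2$.

The three events hold together with probability at least $0.96$. Assume them from now on. For $D$ in cell $i$, write $x(D)-x_\circ=c_i+b$, where $\|c_i\|\le2$ and $\|b\|\le\zeta$. In the expansion of $q(c_i+b)$, every term of degree below $j$ in $b$ vanishes, because $Q\perp W$. Hence
$$|q(x(D)-x_\circ)|\le\sum_{s=j}^\ell\binom\ell s2^{\ell-s}\zeta^s\le3^\ell\zeta^j. \tag{6}$$

**Some point above $a_\circ$ is accepted.** Let $u$ extend $a_\circ$ by a grid value nearest to $\xi^\top v_\circ$. Let $y$ be the conditional mean of $\Phi(x(D))$ over the cell of $D_\circ$. Then $\alpha yy^*\preceq M\preceq K$, so $\alpha y^*K^{-1}y\le1$.

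Every $D$ in this cell satisfies $\|x(D)-u\|\le\zeta+\kappa\sqrt n\le2\kappa\sqrt n$. It follows that $\ell\|x(D)-u\|^2/h^2\le10^{-4}$. By (3) and convexity, $\|S_u^{\otimes\ell}y-\Phi(0)\|^2\le2\cdot10^{-4}$. So (4) holds.

**No distant point above $a_\circ$ is accepted.** Suppose that $u=(a_\circ,t)$ is accepted with minimizer $y$, and that $\Delta=t-\xi^\top v_\circ$ has $|\Delta|>2\ell h$. Then
$$\frac{u-x_\circ}{\Delta}=\mathbf e+w,\qquad\|w\|\le\frac{\kappa\sqrt n}{2\ell h}\le\frac1{400\ell}.$$
Define linear maps from $\mathbb C^{n+2}$ to $\mathbb C^{n+1}$ by
$$A(x_0,x)=\frac{x-x_0x_\circ}{\Delta},\qquad A'(z_0,z)=z_0(\mathbf e+w)+\frac h\Delta z.$$
They satisfy $A=A'S_u$, $\|A\|\le2/h$ and $\|A'\|\le1+1/\ell$. Put $P=(A^*)^{\otimes\ell}Q$. We bound $|P^*y|$ in two ways.

First,
$$P^*y=q(\mathbf e+w)+Q^*(A')^{\otimes\ell}\big(S_u^{\otimes\ell}y-\Phi(0)\big).$$
We have $|q(\mathbf e+w)-q(\mathbf e)|\le(1+\|w\|)^\ell-1\le0.01$. By (4), the second term has modulus at most $3\sqrt2/50<0.09$. Thus $|P^*y|^2\ge0.4^2=0.16$.

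Second, $P^*\Phi(x)=\Delta^{-\ell}q(x-x_\circ)$. So (6) gives $P^*MP\le(2/h)^{2\ell}\zeta^{2j}$. Also $\|P\|^2\le(2/h)^{2\ell}$. By Cauchy–Schwarz, (4) and (5),
$$|P^*y|^2\le(y^*K^{-1}y)(P^*KP)\le\frac2\alpha\left(\frac2h\right)^{2\ell}(\zeta^{2j}+3\delta)\le0.08.$$
This is a contradiction, and the claim follows. ∎

### B.2 Proof of Lemma 3.1

Draw $G$ once. A *trial* for coordinate $i\le r$ draws a fresh Gaussian $\xi$, and forms $\xi'$ by adding $\sigma/10$ to its $i$-th entry. It computes $t=\mathrm{Extend}(G,\xi)$ and $t'=\mathrm{Extend}(G,\xi')$. For every $a\in\Gamma^n$ it reports
$$\frac{10}{\sigma}\operatorname{Re}\big(t'(a)-t(a)\big).$$
Let $\hat v_i(a)$ be the median of $O(\log 2r)$ independent trials. Output all the vectors $\hat v(a)$.

By Claim B.1 and Markov's inequality, with probability at least $0.6$ over $G$, the conditional failure probability of $\mathrm{Extend}$ at $a_\circ$ is at most $0.1$. Fix such a $G$. By Fact A.2, the call with $\xi'$ fails with probability at most $0.16$.

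So both calls succeed with probability at least $0.74$. In that case, the report at $a_\circ$ is within $40\ell h/\sigma=\eta$ of the $i$-th entry of $v_\circ$. By Hoeffding's inequality, all $r$ medians are this accurate with probability at least $1/2$.

One run therefore succeeds with probability at least $0.3$. We take the union of $O(\log(2/\epsilon))$ independent runs. Each run outputs $|\Gamma|^n=(nr/\eta)^{O(n)}$ vectors and makes $O(r\log2r)$ calls to $\mathrm{Extend}$. Each call uses $\alpha^{-2}(nr/\eta)^{O(\ell)}$ batches and solves $|\Gamma|^{n+1}$ least-squares problems. This gives the stated bounds. ∎

## C Omitted Proofs for the Main Results

### C.1 Proof of Theorems 3.3 and 4.1

Set $\alpha=\epsilon/(4k)$ and $\lambda=\alpha\tau^2/24$. Let $r_0\ge1$ be the integer bound from Lemma 3.2, and put
$$\eta=\frac{\tau}{16\sqrt{r_0}},\qquad\epsilon'=\frac{\epsilon}{4(r_0+1)}.$$
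The numbers $n$, $r_0$, $1/\alpha$, $1/\lambda$, $1/\eta$ and $1/\epsilon'$ are all $B^{O(1)}$. For large $C$, the assumption on $\zeta$ therefore gives $\zeta\le\eta$ and $\zeta^2\le\lambda/8$. It also gives the hypothesis of Lemma 3.1 for every $1\le r\le r_0$.

**The algorithm.** Start with no features and run at most $r_0+1$ phases. A phase proceeds as follows.

1. Apply Lemma 3.1 to the current features, with parameters $\alpha,\eta,\epsilon'$. If there are no features, the only candidate is the empty vector.
2. For each candidate $\hat v$, start $\lceil\log_3(1/\epsilon')\rceil$ independent copies of $\mathcal A$.
3. Advance all copies together, one query at a time. At each step, draw one fresh set of batches. Use it, through (2), to estimate $\Sigma$ for every pending query.
4. If some pending query fails, append one such query to the features and begin a new phase. Otherwise answer each query by $\hat\beta^\top\hat v$, using its own probe and the candidate of its copy.
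5. If all copies finish, return their outputs.

Return the empty list if the phases run out, or if some $\hat\Sigma+\lambda I$ is not positive definite.

**Resources.** A phase has at most $L=B^{O(n)}$ copies. Pending queries are independent of the fresh batches, and entrywise error $\lambda/(2r_0+2)$ makes an estimate accurate. By Hoeffding's inequality and a union bound,
$$O\big((r_0/\lambda)^2\log(2r_0TL/\epsilon)\big)$$
batches per step make all estimates accurate, except with probability $\epsilon/4$. Since $\log L=B^{O(1)}$, these steps use $T\log(2T)B^{O(1)}$ batches in total. Decoding uses $B^{O(\ell)}$ more. The time and list bounds follow.

**Correctness.** Let $D\sim\Pi$ be independent of the algorithm. Its cell has mass below $\alpha$ with probability at most $\epsilon/4$. Fix a $D$ that $\mathcal A$ solves and whose cell has mass at least $\alpha$.

Apply Lemma 3.1 conditionally on the start of each phase. Except with probability $\epsilon/4$, every phase has a candidate within $\eta$ of $D\phi$. Call the first such candidate *correct*.

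Suppose that all estimates are accurate. By Lemma 3.2(2), some phase finishes. By Lemma 3.2(1), every answer given to a copy of the correct candidate has error at most
$$\tau/2+2\eta\cdot4\sqrt{r_0}=\tau.$$

It remains to handle the coins of $\mathcal A$, which can affect which phase finishes. Fix a phase. Condition on its features, its candidates, and its $T$ sets of batches, drawn in advance. Define an oracle that, at each step, returns the correct candidate's probe value if that value is defined and within $\tau$ of $Df$, and returns $Df$ otherwise.

This oracle is valid and independent of the copies' coins. So the probability that all copies of the correct candidate fail against it is at most $\epsilon'$. A union bound over phases costs $\epsilon/4$. In the phase that finishes, the actual runs of these copies coincide with their runs against this oracle. Hence the list meets $\mathrm{Good}(D)$ outside four events of total probability at most $\epsilon$. ∎

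### C.2 Proof of Theorem 4.2

Take $j=\ell/2$ and $\alpha=\epsilon/(2k)$. Then $\alpha\ge2^{-j}$, and (1) gives $n=O(\ell)$. For $r\le T$ and $\eta=\tau$, the hypothesis of Lemma 3.1 follows from $\zeta\le\frac12(\tau/nT)^{2C'}$, where $C'$ is the constant in that lemma. This holds by assumption when $C$ is large.

Draw the coins of $\mathcal A$ and build a tree of partial runs. At each node, let $\phi$ consist of the queries of the next round. Apply Lemma 3.1 with fresh batches and failure probability $1/(6R)$. Create one child for each output vector, using that vector as the answers. Collect the outputs of $\mathcal A$ at the leaves.

The tree has depth $R\le T$. Each node has $(T\ell/\tau)^{O(\ell)}$ children and uses $(T\ell/\tau)^{O(\ell)}$ batches, since $\alpha^{-2}\le2^\ell$.

Fix a task $D$ that $\mathcal A$ solves, in a cell of mass at least $\alpha$. Consider the randomized oracle that runs the decoder on each round and returns the first output within $\tau$ of $D\phi$. If there is no such output, it returns $D\phi$. This oracle is valid, so $\mathcal A$ succeeds against it with probability at least $2/3$. With probability at least $5/6$, the oracle always finds an output, and the run is then a path in the tree.

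So some leaf is in $\mathrm{Good}(D)$ with probability at least $1/2$. Repeating the construction $\lceil\log_2(2/\epsilon)\rceil\le\ell$ times lowers the failure probability to $\epsilon/2$. The cells of mass below $\alpha$ contribute at most another $\epsilon/2$. ∎

### C.3 Proof of Corollary 5.2

With unlabeled data, a margin halfspace can be learned from one round of queries about the labels, as observed in [DF19]. We include the argument. Query the $d$ coordinates of $v=\mathbb E[yx]$ with tolerance $\tau=\epsilon\gamma/(4\sqrt d)$, obtaining $\hat v$. On the ball $\|w\|\le1/\gamma$, consider
$$J(w)=\mathbb E\big[\max\{1,|\langle w,x\rangle|\}-y\langle w,x\rangle\big]=\mathbb E_\mu\max\{1,|\langle w,x\rangle|\}-\langle w,v\rangle.$$
The function $J$ is convex and bounds the classification error from above. It vanishes at the true unit normal divided by $\gamma$.

Replacing $v$ by $\hat v$ changes $J$ by at most $\epsilon/4$ on the ball. Stochastic subgradient descent minimizes the modified function to within $\epsilon/2$, with probability at least $2/3$, from $O((\gamma\epsilon)^{-2})$ unlabeled points. The result has error at most $\epsilon$. Since $\mu$ is shared, we can draw these points from fresh batches and regard them as the coins of a one-round SQ algorithm with $T=d$.

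By Fact A.5, $\Pi$ is $(k,\zeta)$-clustered with $k=(O(1)/\zeta)^q$ for every $\zeta\in(0,1)$. Take $\zeta=e^{-C_1\Lambda}$ for a constant $C_1$. Theorem 4.2 then has $\ell=O(C_1q\Lambda)$. Since $q\le d$, we get $\log(T\ell/\tau)=O(\Lambda+\log C_1)$, so the condition on $\zeta$ holds when $C_1$ is large.

The theorem gives a list of size $\exp(O(q\Lambda^2))$. We apply Fact A.3 and replace $\epsilon$ by $\epsilon/4$. ∎

## D Omitted Proofs for the Lower Bounds

Call a finite multiset $\Theta\subset(\mathbb R/2\pi\mathbb Z)^s$ a *design of strength $t$* if the average of $e^{\mathrm i\langle a,\theta\rangle}$ over $\Theta$ vanishes for every nonzero $a\in\mathbb Z^s$ with $\|a\|_1\le t$. We use two standard constructions, analogous to the BCH and Gilbert–Varshamov codes.

**Claim D.1.** Designs with at most $k$ points exist in the following cases.

1. $k>(8\ell)^\ell$, $t=2\ell+1$, and $s$ is some integer with $k^{1/\ell}/8\le s\le k$.
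2. $k\ge16$ and $s=t=\lfloor\log_8(k/2)\rfloor$.

*Proof.* For the first case, note that $(2\ell+2)^{1/\ell}\le4$. By Bertrand's postulate, there is a prime $s\ge k^{1/\ell}/8>\ell$ with $(2\ell+2)s^\ell\le k$. Index the coordinates by $x\in\mathbb F_s$. For $g_0\in\mathbb Z_{2\ell+2}$ and $g_1,\dots,g_\ell\in\mathbb F_s$, include the point
$$\theta_x=2\pi\left(\frac{g_0}{2\ell+2}+\frac{g_1x+\dots+g_\ell x^\ell}{s}\right).$$

Suppose that $\|a\|_1\le2\ell+1$ and that the average for $a$ is nonzero. Averaging over $g_0$ gives $\sum_xa_x=0$. So the positive and negative parts of $a$ are multisets in $\mathbb F_s$ of the same size, which is at most $\ell$. Averaging over $g_1,\dots,g_\ell$ shows that their first $\ell$ power sums agree. Since $s>\ell$, Newton's identities imply that the multisets are equal. Their supports are disjoint, so $a=0$.

For the second case, choose a prime $p$ with $8^s<p\le2\cdot8^s\le k$. At most $2^s\binom{2s}s\le8^s$ nonzero integer vectors have $\|a\|_1\le s$, and each is nonzero modulo $p$. By a union bound, some $z\in\mathbb F_p^s$ has $\langle a,z\rangle\ne0$ for all of them. Take $\Theta=\{2\pi gz/p:g\in\mathbb F_p\}$. ∎

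**Proof of Theorem 6.1.** Take the design for the relevant case, and put $\rho=\sqrt\tau$. Let
$$u(\theta)=(\cos\theta_1,\sin\theta_1,\dots,\cos\theta_s,\sin\theta_s).$$
Define a task on $\{1,\dots,2s\}\times\{\pm1\}$ by
$$D_\theta(i,b)=\frac{1+\rho\,b\,u_i(\theta)}{4s}.$$
The query $(i',b)\mapsto b\,\mathbf 1[i'=i]$ has mean $\rho u_i(\theta)/(2s)$. Let $\mathcal A$ ask these $2s$ queries and rescale the answers. It always outputs a vector within $\Delta=2s\sqrt\tau$ of $u(\theta)$ in every coordinate. Let $\mathrm{Good}(D_\theta)$ be the set of such vectors.

A square of side $2\Delta$ contains at most a $2\Delta$ fraction of the unit circle. So for uniform $\theta$, any fixed vector is good with probability at most $(4s\sqrt\tau)^s\le\tau^{s/4}$.

For a shift $\omega$ in the torus, let $\Pi_\omega$ be uniform over the tasks $D_{\theta+\omega}$ with $\theta\in\Theta$. With respect to the uniform distribution, a batch $((i_1,b_1),\dots,(i_m,b_m))$ has density
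$$\sum_{S\subseteq\{1,\dots,m\}}\rho^{|S|}\ \mathbb E_{\theta\in\Theta}\prod_{c\in S}b_c\,u_{i_c}(\theta+\omega).$$
The product is a trigonometric polynomial whose frequencies have $\ell_1$ norm at most $|S|$. By the design property, the terms with $|S|\le t$ do not depend on $\omega$. So the batch laws under $\Pi_\omega$ and $\Pi_0$ are within total variation distance
$$\nu=\sum_{c>t}\binom mc\rho^c.$$
We have $\nu=0$ if $m\le t$, and always $\nu\le(m\rho)^{t+1}\le\tau^{(t+1)/4}$.

Draw $\omega$ uniformly, and replace the procedure's batches by batches from $\Pi_0$. This changes its success probability by at most $N\nu$. The list is now independent of the new task, whose parameter $\theta+\omega$ is uniform. Therefore
$$\frac12\le N\nu+L\,\tau^{s/4}.$$
In the first case, either hypothesis gives $N\nu\le1/4$, so $L\ge\frac14\tau^{-s/4}$. In the second case, $\nu\le\tau^{s/4}$, so $N+L\ge\frac12\tau^{-s/4}$. ∎

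**Proof of Proposition 6.2.** Let $s+1$ be the largest power of two with $2(s+1)^\ell\le k$. Then $s=\Omega(k^{1/\ell})$ and $s\le d$. Take the multiset from Fact A.6, and multiply all its vectors coordinatewise by one uniformly random sign vector. Each resulting $w$ defines a task: $x$ is uniform on the first $s$ basis vectors, and $y=\langle w,x\rangle$. Let $\Pi$ be uniform over these tasks.

A batch involves at most $2\ell+1$ coordinates, so its law does not depend on the random signs. Hence the vector $w$ of a new task is uniform and independent of all the batches. With at most $s/2$ examples from that task, at least half of its coordinates are unseen, and their signs are still uniform. The expected error is then at least $1/4$. By averaging, this holds for some fixed choice of the signs. ∎
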